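\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\sC}{\mathsf C}\newcommand{\sD}{\mathsf D}\newcommand{\sF}{\mathsf F}
\newcommand{\sV}{\mathsf V}\newcommand{\sW}{\mathsf W}
\newcommand{\cI}{\mathcal I}\newcommand{\cO}{\mathcal O}\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Speed Limit for the Online Adjoint Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online adjoint algorithm evolves a forward PDE, an adjoint PDE and the design variables simultaneously. Sirignano and Spiliopoulos proved that a decaying learning rate gives the convergence rate $t^{-1/2}$ for strongly convex objectives. We determine, up to an absolute constant, the best local rate that a nonnegative learning rate fixed in advance can guarantee. Let the elliptic operator be self-adjoint with smallest eigenvalue $\lambda>0$. Consider the problems whose Hessian at the minimizer has spectrum in $[q,L]$, and whose Lagrangian has a design Hessian of norm at most $\nu$ there. The optimal worst-case decay is $e^{-\rho t}$, with $\rho$ of order $\lambda q/\sqrt{(q+\nu)(L+\nu)}$. The lower bound on the error holds for all locally integrable learning rates and needs only one design variable. It is matched by a smooth periodic learning rate, whereas constant learning rates give at most order $\lambda q/(L+\nu)$. When $q=L$ and $\nu=0$, the supremum of the attainable exponents is exactly $\lambda/2$. The key to the lower bound is a time-reversal estimate that controls the algorithm at complex values of the curvature.
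\end{abstract}

\section{Introduction}

One-shot and pseudo-time methods optimize a partial differential equation (PDE) without waiting for the forward and adjoint solvers to converge; see \cite{Taasan,HS,HG}. The design is moved using a gradient that lags behind it. If the learning rate is small, progress is slow. If it is large, the lag can make the method unstable. Conditions on a constant learning rate that ensure stability are given in \cite{BHV1,BHV2} for linear inverse problems, and in \cite{HBHD} for the related setting of feedback optimization. In this paper we ask how much can be gained from an arbitrary time-dependent learning rate.

We use the setting of Sirignano and Spiliopoulos \cite{SS}. The objective function is
\begin{equation}\label{eq:J}
J(\theta)=\frac12\norm{A^{-1}f(\theta)-h}_{L^2(U)}^2+\frac\gamma2|\theta|^2,\qquad\theta\in\mathbb R^d.
\end{equation}
Here $A$ is a self-adjoint elliptic operator on a bounded domain $U$, with zero boundary conditions and smallest eigenvalue $\lambda>0$. The source term $f$ depends on the design $\theta$, and $h$ is the target.

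\subsection{The online adjoint algorithm and its speed limit}

Given a learning rate $\alpha(t)\geq0$, the algorithm is
\begin{align}
u'&=-Au+f(\theta),\notag\\
\hat u'&=-A\hat u+u-h,\notag\\
\theta'&=-\alpha(t)\big((\hat u,\nabla f(\theta))+\gamma\theta\big).\label{eq:alg}
\end{align}
For strongly convex $J$ and a suitable multiple of $\alpha(t)=1/(1+t)$, \cite[Theorem 4.2]{SS} gives $|\theta(t)-\theta^*|\leq Ct^{-1/2}$. The exact gradient flow can be made as fast as one likes by increasing $\alpha$. In \eqref{eq:alg} the two PDEs keep their own clock, so it makes sense to ask for the best possible rate.

The answer involves two matrices. Let $\theta^*$ be the minimizer, and put $u^*=A^{-1}f(\theta^*)$, $\hat u^*=A^{-1}(u^*-h)$ and $B=\nabla f(\theta^*)$. Then
\begin{equation}\label{eq:H}
H:=\nabla^2J(\theta^*)=B^*A^{-2}B+\Gamma,\qquad\Gamma:=\gamma I+(\hat u^*,\nabla^2f(\theta^*)).
\end{equation}
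The matrix $\Gamma$ is the Hessian of the Lagrangian in the design variables. It acts on $\theta$ immediately, while the rest of $H$ acts through the two PDEs. It vanishes, for instance, if $\gamma=0$ and either $f$ is affine or the target is attained.

Let $\rho^*(q,L,\nu)$ be the supremum of the exponents $\rho$ for which a single learning rate gives local convergence like $e^{-\rho t}$ on all problems with $qI\leq H\leq LI$ and $\norm\Gamma\leq\nu$. The precise definition, which also fixes an arbitrary bound on $\norm B$, is in Section \ref{S:setup}. Our main result is that, for an absolute constant $c>0$,
\begin{equation}\label{eq:main}
\boxed{\ c\,\frac{\lambda q}{\sqrt{(q+\nu)(L+\nu)}}\ \leq\ \rho^*(q,L,\nu)\ \leq\ \frac8\pi\,\frac{\lambda q}{\sqrt{(q+\nu)(L+\nu)}}\ }
\end{equation}
for all $0<q\leq L$ and $\nu\geq0$ (Theorems \ref{T:lower} and \ref{T:upper}). The same theorems give the following comparisons.
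\begin{itemize}
\item A constant learning rate guarantees at most $7\lambda q/(L+\nu)$. Varying the learning rate therefore gains a factor of order at least $\sqrt{(L+\nu)/(q+\nu)}$.
\item For $\nu\leq q$ the optimal exponent is of order $\lambda\sqrt{q/L}$. This is what an optimal accelerated method would achieve if it received an exact gradient every $1/\lambda$ units of time. The incomplete PDE solves cost no logarithmic factor.
\item We always have $\rho^*\leq\lambda/2$, and $\rho^*(q,q,0)=\lambda/2$ exactly. In the worst case, optimization is thus at least twice as slow as simulation. A constant learning rate cannot guarantee more than $\lambda/3$.
\end{itemize}
These are worst-case statements about scalar learning rates that do not depend on the trajectory. Subclasses can behave better: if $\Gamma$ is known to be positive definite, very large learning rates escape the bound (Remark \ref{R:positive}). Speed is measured in the time $t$ of \eqref{eq:alg}, and our constant $c$ is far too small for practical use.

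Classical lower bounds for gradient methods on quadratics use the fact that the error after $n$ steps is a polynomial of degree $n$ in the curvature \cite{Young,DTT}. The continuous-time bounds of \cite{MJ} impose a normalization of time on the algorithm. Here there are no steps to count and $\alpha$ may be unbounded. Lemma \ref{L:key} replaces the degree bound: stability at one curvature controls the algorithm on a whole complex disc of curvatures. Its proof uses the standard fact that time reversal turns a competitive system into a cooperative one \cite{Smith}. The use of subharmonicity to bound Lyapunov exponents from below goes back to Herman \cite{Herman}.

The matching learning rate is built from Chebyshev steps \cite{Young}, in the recursive order of Lebedev and Finogenov \cite{LF,AGZ}. Such steps were recently used for nonconvex gradient descent with exact gradients \cite{HJ,LZZ}. The closest construction is that of He and Jiang \cite{HJ}, who surround each long step by shorter copies of the schedule and bound the propagation of errors in $\ell^2$. We use the same device. The additional difficulty here is that accuracy must be paid for in time. We need a schedule that tolerates gradient errors of constant relative size at a typical step, so that the average wait between steps is $O(1/\lambda)$.

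\subsection{Organization of the proof}

Section \ref{S:setup} contains the assumptions and the definition of the optimal rate. Section \ref{S:lower} proves the right inequality in \eqref{eq:main}, and Section \ref{S:upper} proves the left one. These two sections can be read independently.

\section{Assumptions, notation and linearization}\label{S:setup}

We write $(\cdot,\cdot)$ for the inner product of $X=L^2(U)$ and $|\cdot|$ for the Euclidean norm. Matrices carry the operator norm. The operator $A$ is fixed throughout.

\begin{assumption}\label{A:A}
$A$ is self-adjoint on $X$, with an orthonormal basis of eigenfunctions $e_n$ and eigenvalues $0<\lambda=\lambda_1\leq\lambda_2\leq\cdots\to\infty$.
\end{assumption}

This is the diagonalizable setting of \cite{SS}. An example is the Dirichlet Laplacian.

\begin{assumption}\label{A:f}
We have $h\in X$ and $\gamma\geq0$. The map $f:\mathbb R^d\to X$ is $C^2$, with bounded first and second derivatives. The point $\theta^*$ is a critical point of $J$.
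\end{assumption}

\begin{assumption}\label{A:alpha}
The learning rate $\alpha:[0,\infty)\to[0,\infty)$ is locally integrable.
\end{assumption}

These three assumptions are in force in all statements. We set $S(t)=\int_0^t\alpha$. A \emph{problem} is a choice of $(d,f,h,\gamma,\theta^*)$. Given $0<q\leq L$ and $\nu\geq0$, fix any $B_0\geq\lambda\sqrt{L+\nu}$, and let $\cP(q,L,\nu)$ be the class of problems with
\[
qI\leq H\leq LI,\qquad\norm\Gamma\leq\nu,\qquad\norm B\leq B_0.
\]
Our bounds on $\rho^*$ do not depend on $B_0$. Let $z=(\theta-\theta^*,u-u^*,\hat u-\hat u^*)\in\mathbb R^d\times X\times X$.

\begin{definition}\label{D:rate}
A learning rate \emph{achieves the exponent} $\rho\geq0$ on a problem if there are $C,\epsilon_0>0$ such that
\[
\norm{z(t)}\leq Ce^{-\rho t}\norm{z(0)}\quad\text{for all }t\geq0\text{ whenever }\norm{z(0)}\leq\epsilon_0.
\]
The constants may depend on the problem. We let $\rho^*(q,L,\nu)$ be the supremum of those $\rho$ that a single learning rate achieves on every problem in $\cP(q,L,\nu)$.
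\end{definition}

For $\rho<\lambda$ it is equivalent to require the bound only for $|\theta(t)-\theta^*|$. Indeed, $f$ is Lipschitz and $\norm{e^{-tA}}=e^{-\lambda t}$, so Duhamel's formula transfers the bound to $u$ and then to $\hat u$.

The nonlinear terms in \eqref{eq:alg} are $C^1$ in the state and grow at most linearly. Picard iteration and Gronwall's inequality therefore give a unique global mild solution, which depends in a $C^1$ way on the initial data. The derivative of $z(0)\mapsto z(t)$ at zero is the propagator $\Phi(t)$ of
\begin{equation}\label{eq:lin}
\theta'=-\alpha(t)(B^*\hat u+\Gamma\theta),\qquad u'=-Au+B\theta,\qquad\hat u'=-A\hat u+u.
\end{equation}
When discussing \eqref{eq:lin}, we use $(\theta,u,\hat u)$ for the components of $z$.

\begin{lemma}\label{L:lin}
If $\alpha$ achieves $\rho$, then $\norm{\Phi(t)}\leq Ce^{-\rho t}$. Conversely, if $\alpha$ is $T$-periodic, $\rho\geq0$ and $\norm{\Phi(T)}<e^{-\rho T}$, then $\alpha$ achieves $\rho$.
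\end{lemma}
\begin{proof}
For the first claim, differentiate at $z(0)=0$. For the second, $\norm{z(T)}\leq e^{-\rho T}\norm{z(0)}$ on a small ball. Iterate this bound, and use Gronwall's inequality between multiples of $T$.
\end{proof}

\section{A lower bound for every learning rate}\label{S:lower}

In this section we prove the speed limit. Set
\[
\mu_-=q+\nu,\qquad\mu_+=L+\nu,\qquad\beta=\frac4\pi\arctan\sqrt{\mu_-/\mu_+}\in(0,1].
\]

\begin{theorem}\label{T:lower}
Fix any $\gamma>0$. Suppose that $\alpha$ achieves $\rho>0$ on every problem in $\cP(q,L,\nu)$ that has this $\gamma$, one design variable, a smooth bounded $f$ and a strongly convex $J$. Then
\begin{equation}\label{eq:lower}
\rho\leq\frac{\beta\lambda}{1+\beta}\leq\frac\lambda2\qquad\text{and}\qquad\rho\leq\frac8\pi\frac{\lambda q}{\sqrt{(q+\nu)(L+\nu)}}.
\end{equation}
If $\alpha$ is constant, then also $\rho\leq\min\{\lambda/3,\ 7\lambda q/(L+\nu)\}$.
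\end{theorem}

The proof rests on two lemmas. The first supplies test problems that meet the conditions on $f$ and $J$ in \cite[Theorem 4.2]{SS}. The second is the estimate in the complex plane.

\subsection{Test problems and a time-reversal estimate}

\begin{lemma}\label{L:test}
Let $\gamma>0$, $\mu\geq0$ and $g\in\mathbb R$ satisfy $\mu+g>0$. There is a problem with $d=1$, $\theta^*=0$, $B=\lambda\sqrt\mu\,e_1$ and $\Gamma=g$, so that $H=\mu+g$. Moreover, $f$ and all its derivatives are bounded, and $J$ is strongly convex on $\mathbb R$ with Lipschitz Hessian.
\end{lemma}
\begin{proof}
Choose a smooth, even, compactly supported $k:\mathbb R\to[-\epsilon_1,1]$ that equals $1$ near zero and satisfies $\int_0^\infty k=0$ and $\int_0^\theta k\geq0$ for $\theta\geq0$. Let $Q''=k$ with $Q(0)=Q'(0)=0$, and let $\chi=\operatorname{sign}(\theta)\sqrt{2Q}$. Both $Q$ and $\chi$ are smooth with compactly supported derivatives, and $\chi(\theta)=\theta$ near zero. Put
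\[
f(\theta)=\lambda\sqrt\mu\,\chi(\theta)e_1+\epsilon_2\lambda_2Q(\theta)e_2,\qquad h=\frac{\gamma-g}{\epsilon_2}e_2.
\]
Up to an additive constant, $J=(\mu+g-\gamma)Q+\epsilon_2^2Q^2/2+\gamma\theta^2/2$. Hence $J'(0)=0$ and
\[
J''=k(\mu+g)+(1-k)\gamma+\epsilon_2^2(Q^2/2)''.
\]
This is at least $\frac12\min(\gamma,\mu+g)$ if we take first $\epsilon_1>0$ and then $\epsilon_2>0$ small. Finally, $\hat u^*=-h/\lambda_2$ and $f''(0)=\epsilon_2\lambda_2e_2$, so $\Gamma=g$.
\end{proof}

Take $g=-\nu$ and $\mu\in[\mu_-,\mu_+]$. These problems belong to $\cP(q,L,\nu)$. The states $(\theta,u,\hat u)=(y_1,\sqrt\mu\,y_2e_1,\lambda^{-1}\sqrt\mu\,y_3e_1)$ form an invariant subspace of \eqref{eq:lin}, on which
\begin{equation}\label{eq:ode}
y'=\mathcal M_\mu(t)y,\qquad\mathcal M_\mu=\begin{pmatrix}\nu\alpha&0&-\mu\alpha\\\lambda&-\lambda&0\\0&\lambda&-\lambda\end{pmatrix}.
\end{equation}
Let $Y_\mu(t)$ be the fundamental matrix with $Y_\mu(0)=I$. It is defined for all $\mu\in\mathbb C$ and is an entire function of $\mu$.

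\begin{lemma}\label{L:key}
For every learning rate, every $t\geq0$ and every complex $\mu$ with $|\mu|\leq\mu_+$,
\[
\norm{Y_\mu(t)}\leq e^{\lambda t}\norm{Y_{\mu_+}(t)}^2.
\]
\end{lemma}
\begin{proof}
Let $R$ be the orthogonal involution $(y_1,y_2,y_3)\mapsto(y_3,-y_2,y_1)$, and define
\[
\Psi(t)=e^{\nu S(t)-\lambda t}\,R\,\big(Y_{\mu_+}(t)^{-1}\big)^{\top}R.
\]
Then $\Psi(0)=I$ and
\[
\Psi'=\big((\nu\alpha-\lambda)I-R\mathcal M_{\mu_+}^\top R\big)\Psi=\begin{pmatrix}\nu\alpha&0&\mu_+\alpha\\\lambda&\nu\alpha&0\\0&\lambda&-\lambda\end{pmatrix}\Psi.
\]
Since $\alpha\geq0$, the diagonal entries of this matrix are at least those of $\mathcal M_\mu$, and its other entries are at least the moduli of those of $\mathcal M_\mu$. Expand both fundamental matrices in Duhamel series around the diagonal parts. Comparing term by term gives $|(Y_\mu)_{ij}|\leq\Psi_{ij}$, and hence
\[
\norm{Y_\mu}\leq\norm\Psi=e^{\nu S-\lambda t}\norm{Y_{\mu_+}^{-1}}.
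\]
Considering singular values shows that $\norm{Y^{-1}}\leq\norm Y^2/|\det Y|$ for an invertible $3\times3$ matrix. Liouville's formula gives $\det Y_{\mu_+}=e^{\nu S-2\lambda t}$. The factors $e^{\nu S}$ cancel, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

\begin{proof}
Suppose first that $r=\mu_-/\mu_+<1$. Let $\varpi$ be the harmonic measure at $0$ of the slit disc $\Omega=\{|\mu|<\mu_+\}\setminus[\mu_-,\mu_+)$. With $\kappa(w)=w/(1+w)^2$, the function $\sqrt{\kappa(r)-\kappa(\mu/\mu_+)}$ maps $\Omega$ conformally onto the right half-plane. It sends $0$ to $\sqrt r/(1+r)$, and the two sides of the slit to the imaginary segment centered at zero of half-length $(1-r)/(2+2r)$. Thus the slit has measure
\[
\frac2\pi\arctan\frac{1-r}{2\sqrt r}=1-\beta,
\]
and the circle has measure $\beta$.

The function $\mu\mapsto\log\norm{Y_\mu(t)}$ is continuous and subharmonic on $\mathbb C$. Its value at $0$ is therefore at most its integral against $\varpi$; see \cite[Section 4.3]{Ransford}. Since $(Y_0)_{11}=e^{\nu S}$, Lemma \ref{L:key} yields
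\begin{equation}\label{eq:two}
\nu S(t)\leq\int_{[\mu_-,\mu_+]}\log\norm{Y_\mu(t)}\,d\varpi(\mu)+\beta\big(\lambda t+2\log\norm{Y_{\mu_+}(t)}\big).
\end{equation}
If $r=1$, then $\beta=1$, and \eqref{eq:two} holds without the integral by Lemma \ref{L:key} at $\mu=0$.

By Lemmas \ref{L:lin} and \ref{L:test}, $\limsup_{t\to\infty}t^{-1}\log\norm{Y_\mu(t)}\leq-\rho$ for each $\mu\in[\mu_-,\mu_+]$. By Lemma \ref{L:key}, these functions are bounded above uniformly in $\mu$ and $t\geq1$. We divide \eqref{eq:two} by $t$ and apply Fatou's lemma to obtain
\begin{equation}\label{eq:tradeoff}
(1+\beta)\rho+\limsup_{t\to\infty}\frac{\nu S(t)}t\leq\beta\lambda.
\end{equation}
This proves the first bound in \eqref{eq:lower}.

If $\nu<q$, then $\rho\leq\beta\lambda\leq2\beta\lambda q/(q+\nu)$. If $\nu\geq q$, the test problem with $\mu=0$ and $g=q$ is also in the class. Its linearization is $\theta(t)=e^{-qS(t)}\theta(0)$, so $\liminf S(t)/t\geq\rho/q$, and \eqref{eq:tradeoff} gives $\rho\leq\beta\lambda q/(q+\nu)$. In both cases the second bound in \eqref{eq:lower} follows from $\beta\leq\frac4\pi\sqrt r$.

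Now let $\alpha$ be constant. The test problems with $g=0$ and $\mu\in[q,L]$ have the characteristic polynomial $s(s+\lambda)^2+\alpha\mu\lambda^2$. At $\mu=L$, the Routh--Hurwitz criterion requires $\alpha L<2\lambda$. Also $\alpha\nu\leq\lambda$ by \eqref{eq:tradeoff}, so $\alpha\leq3\lambda/(L+\nu)$.

Take $\mu=q$. If $\alpha q\leq4\lambda/27$, there is a root $s\in[-\lambda/3,0]$, and $|s|=\alpha q\lambda^2/(s+\lambda)^2\leq9\alpha q/4$. Otherwise there is a real root below $-4\lambda/3$. The roots sum to $-2\lambda$, so another root has real part above $-\lambda/3>-9\alpha q/4$. In both cases $\rho\leq\min(\lambda/3,9\alpha q/4)$, which proves the last claim.
\end{proof}

\begin{remark}[Finite time]
Inequality \eqref{eq:two} requires no stability assumption. For every learning rate and every $t\geq0$, it gives
\[
\max_{\mu\in[\mu_-,\mu_+]}\norm{Y_\mu(t)}\geq\exp\Big(-\frac{\beta\lambda t}{1+\beta}\Big).
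\]
So tuning $\alpha$ to a known stopping time does not help. For $\nu=0$, system \eqref{eq:ode} is the algorithm itself, without linearization, for $f(\theta)=\lambda\sqrt\mu\,\theta e_1$, $h=0$ and $\gamma=0$.
\end{remark}

\begin{remark}[Untuned learning rates]
Suppose that $\alpha$ achieves the exponent $0$ on all the test problems. Lemma \ref{L:key} at $\mu=0$ gives $\nu S(t)\leq\lambda t+O(1)$ for every $\nu$, so $S(t)=o(t)$. Then $\alpha$ achieves no positive exponent when $\mu=0$. Thus no single learning rate is locally exponentially stable on all the strongly convex problems of \cite{SS}.
\end{remark}

\begin{remark}[Positive definite $\Gamma$]\label{R:positive}
Theorem \ref{T:lower} does not extend to the subclass $\Gamma\geq\gamma_0I$ with $\gamma_0>0$. Take a constant $\alpha\geq2\lambda/\gamma_0$. The generator of \eqref{eq:lin} is sectorial with compact resolvent, so its eigenvalues determine the decay. An eigenvector with eigenvalue $s$, $\operatorname{Re}s>-\lambda$, satisfies $(s+A)^2\hat u=B\theta$ and $(s/\alpha+\Gamma)\theta=-B^*\hat u$. We may normalize $\norm{\hat u}=1$, and then $|\theta|\leq2\norm B/\gamma_0$. With $a=(A\hat u,\hat u)\geq\lambda$,
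\[
(s+a)^2+\big(\norm{A\hat u}^2-a^2\big)=-\bar s|\theta|^2/\alpha-\bar\theta^{\top}\Gamma\theta.
\]
For real $s$, the left side is positive and the right side is not. For nonreal $s$, the imaginary parts give
\[
\operatorname{Re}s=-a+\frac{|\theta|^2}{2\alpha}\leq-\lambda+\frac{2\norm B^2}{\alpha\gamma_0^2}.
\]
Large constant learning rates therefore achieve every exponent below $\lambda$ on this subclass.
\end{remark}

\section{Learning rates that match the lower bound}\label{S:upper}

We now show that Theorem \ref{T:lower} is sharp up to a constant, for any number of design variables and without assuming that $H$ and $\Gamma$ commute.

\begin{theorem}\label{T:upper}
There is an absolute constant $c>0$ such that, for all $0<q\leq L$ and $\nu\geq0$, some smooth periodic learning rate achieves the exponent
\[
c\,\frac{\lambda q}{\sqrt{(q+\nu)(L+\nu)}}
\]
on all of $\cP(q,L,\nu)$. On $\cP(q,q,0)$, each exponent below $\lambda/2$ is achieved by some smooth periodic learning rate.
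\end{theorem}

When $f$ is affine, \eqref{eq:alg} coincides with \eqref{eq:lin}, so the convergence holds for all initial data.

Subsection \ref{SS:kicks} reduces the theorem to gradient descent with errors. Subsections \ref{SS:words} and \ref{SS:energy} construct and analyze the step sizes. We write $\lesssim$ for an inequality up to an absolute constant. The letter $C$ denotes constants that may depend on the class and on the schedule of kicks defined below, but not on the problem within the class.

\subsection{Impulsive learning rates}\label{SS:kicks}

A \emph{kick} of mass $M$ in \eqref{eq:lin} freezes $u$ and $\hat u$, and moves $\theta$ instantly along $d\theta/d\varsigma=-(B^*\hat u+\Gamma\theta)$ for $0\leq\varsigma\leq M$. Consider kicks of masses $M_k>0$ at times $0<t_1<t_2<\cdots$, with $\alpha=0$ between them. Let $\theta_k$ be the design just before the $k$th kick. Put $\Delta_k=\theta_{k+1}-\theta_k$ and $\psi(t)=(1+\lambda t)e^{-\lambda t}$.

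\begin{lemma}\label{L:kick}
On $\cP(q,L,\nu)$ we have $\Delta_k=-M_k(H\theta_k+r_k)$, where
\[
|r_k|\leq\nu|\Delta_k|+(L+\nu)\sum_{l<k}\psi(t_k-t_l)|\Delta_l|+C\psi(t_k)\norm{z(0)}.
\]
\end{lemma}
\begin{proof}
Let $W=A^{-1}B$, $v=u-W\theta$ and $\hat v=\hat u-A^{-1}W\theta$. Between kicks, $v'=-Av$ and $\hat v'=-A\hat v+v$. The $l$th kick subtracts $(W\Delta_l,A^{-1}W\Delta_l)$ from $(v,\hat v)$. Hence the value of $B^*\hat v$ just before the $k$th kick is
\[
\epsilon_k=B^*e^{-t_kA}\big(\hat v(0)+t_kv(0)\big)-\sum_{l<k}W^*\big(I+(t_k-t_l)A\big)e^{-(t_k-t_l)A}W\Delta_l.
\]
We have $\norm W^2=\norm{H-\Gamma}\leq L+\nu$ and $\norm{(I+tA)e^{-tA}}=\psi(t)$. So $|\epsilon_k|$ is bounded by the last two terms in the statement.

During the kick, $w=\theta-\theta_k$ solves $dw/d\varsigma=-(H\theta_k+\epsilon_k+\Gamma w)$ with $w(0)=0$. Its coordinates in an orthonormal eigenbasis of $\Gamma$ are monotone, so $|w(\varsigma)|\leq|\Delta_k|$. Integrating over $[0,M_k]$ proves the lemma.
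\end{proof}

\begin{lemma}\label{L:smooth}
Consider a $T$-periodic sequence of kicks, with finitely many in each period and none at multiples of $T$. Suppose that it gives $\norm{z(t)}\leq Ce^{-\rho t}\norm{z(0)}$ for \eqref{eq:lin}, uniformly on $\cP(q,L,\nu)$. Then each $\rho'\in[0,\rho)$ is achieved on this class by a smooth periodic learning rate.
\end{lemma}
\begin{proof}
Choose an integer $P\geq1$ with $Ce^{-\rho PT}\leq\frac12e^{-\rho'PT}$. Replace each kick by a smooth nonnegative bump of the same integral, supported in $[t_k,t_k+\epsilon]$. Let $\norm{z(0)}\leq1$. All the following bounds are on $[0,PT]$, uniformly in small $\epsilon$ and over the class.

By Gronwall's inequality, the smoothed and the kicked solutions are both $O(1)$. Both satisfy
\begin{align*}
u(t)&=e^{-tA}u(0)+\int_0^te^{-(t-s)A}B\theta(s)\,ds,\\
\hat u(t)&=e^{-tA}\big(\hat u(0)+tu(0)\big)+\int_0^t(t-s)e^{-(t-s)A}B\theta(s)\,ds.
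\end{align*}
Since $\norm{tAe^{-tA}}\leq1$, both $A\hat u$ and $\hat u'$ are $O(1)$ for $t\geq t_1$. Thus $\hat u$ changes by $O(\epsilon)$ across a bump, and the bump acts on $\theta$ as the kick does, up to $O(\epsilon)$.

Suppose that up to time $t_k$ the two designs differ by $O(\epsilon)$ outside the bumps. The bumps have total length $O(\epsilon)$, so the formulas above show that the two values of $(u,\hat u)$ at $t_k$ differ by $O(\epsilon)$. The designs then still differ by $O(\epsilon)$ after the $k$th bump. By induction, the propagators at time $PT$ differ by $O(\epsilon)$. For small $\epsilon$, Lemma \ref{L:lin} applies with period $PT$.
\end{proof}

\subsection{The step sizes}\label{SS:words}

A \emph{word} is a finite sequence of step sizes $\eta_k>0$. Products and powers of words denote concatenation, and a \emph{subword} is a run of consecutive steps. Fix $\mu\in(0,1]$, and put
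\[
p(\sV)=\prod_{k\in\sV}(1-\eta_k\mu),\qquad\tau_j=2^j\sqrt\mu.
\]
For $\varphi\in[0,\pi]$, let $\sC_0(\varphi)$ be the empty word, and define
\begin{equation}\label{eq:cheb}
\sC_{j+1}(\varphi)=\sC_j(\varphi/2)\,[\eta]\,\sC_j(\pi-\varphi/2),\qquad\eta=\csc^2\frac{\pi-\varphi/2}{2^{j+1}}.
\end{equation}
The middle step is said to have \emph{level} $j$. It satisfies $4^{j+1}/\pi^2\leq\eta\leq4^{j+1}$. The word $\sC_i(\varphi)$ has $2^{i-1-j}$ steps of each level $j<i$. The next lemma is a rough version of the product estimates in \cite{LF,AGZ}.

\begin{lemma}\label{L:cheb}
\begin{enumerate}
\item[(a)] If $\tau_i\geq4$, then $|p(\sC_i(\varphi))|\leq3\tau_i^{-2}$.
\item[(b)] For $i\geq1$, we have $0\leq p(\sC_i(0))\leq\min\{\tau_i^{-2},\ 1-\min(1,\tau_i^2)/10\}$.
\item[(c)] Every subword $\sV$ of $\sC_i(\varphi)$ satisfies $|p(\sV)|\lesssim(1+\tau_i)^{10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
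Write $\mu=\sin^2(\omega/2)$. Induction, using the identity
\[
\cos2x-\cos\varphi=2\big(\cos x-\cos(\varphi/2)\big)\big(\cos x-\cos(\pi-\varphi/2)\big),
\]
gives
\[
p(\sC_i(\varphi))=\frac{\cos(2^i\omega)-\cos\varphi}{\cos\omega-\cos(\varphi/2^i)}\cdot\frac{1-\cos(\varphi/2^i)}{1-\cos\varphi},
\]
with removable singularities filled in by continuity. The second fraction is at most $\pi^2/4^{i+1}$. If $\tau_i\geq4$, the first has modulus at most $(\mu-\pi^2/4^{i+1})^{-1}$. The product is then at most $\pi^2/(4\tau_i^2-\pi^2)\leq3\tau_i^{-2}$ in modulus, which is (a).

At $\varphi=0$ the formula becomes $\sin^2(2^{i-1}\omega)/\tau_i^2$. This proves (b), except for the last bound when $\tau_i^2\leq2$. In that case every factor $1-\eta_k\mu$ lies in $[-1,1]$. The middle step $\csc^2(\pi/2^i)$ lies in $[4^i/\pi^2,4^i/4]$, so its factor lies in $[1/2,1-\tau_i^2/\pi^2]$. This gives the remaining bound.

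For (c), let $\Pi_i$ be the supremum of $|p|$ over prefixes and suffixes of the words $\sC_i(\varphi)$. Since $\sum_k\eta_k\mu\leq2\tau_i^2$, we have $\Pi_i\lesssim1$ when $\tau_i\leq8$. When $\tau_i\geq4$, (a) and \eqref{eq:cheb} give $\Pi_{i+1}\leq12\Pi_i$. Hence $\Pi_i\lesssim(1+\tau_i)^4$. A nonempty subword whose highest level is $j$ consists of a suffix of some $\sC_j$, one step of level $j$, and a prefix of some $\sC_j$. This gives (c).
\end{proof}

We next pad the long steps. Fix an integer $N\geq1$. For $0\leq j\leq N$, set
\[
\langle j\rangle=\min(j,N-j),\qquad m_j=j-13-\lfloor\langle j\rangle/25\rfloor.
\]
The sequence $m_j$ is nondecreasing. Recursively in $i\leq N$, define $\sD_i(\varphi)$ by replacing each step $[\eta]$ of level $j$ in $\sC_i(\varphi)$ by
\begin{equation}\label{eq:pad}
\sF_{m_j}^{\,j-m_j}\cdots\sF_2^{\,j-2}\,\sF_1^{\,j-1}\ [\eta]\ \sF_1^{\,j-1}\,\sF_2^{\,j-2}\cdots\sF_{m_j}^{\,j-m_j},\qquad\text{where }\sF_n:=\sD_n(0).
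\end{equation}
The factors $\sF_n$ form the \emph{padding} of the step, which is empty if $m_j\leq0$. All steps keep their levels. By induction and Lemma \ref{L:cheb}(b),
\begin{equation}\label{eq:dom}
0\leq p(\sF_i)\leq p(\sC_i(0))\leq1,\qquad|p(\sD_i(\varphi))|\leq|p(\sC_i(\varphi))|.
\end{equation}

One period of the schedule will be $\sF_N$. To each of its steps $k$ we assign an \emph{accuracy}
\[
a_k=\min(N,2j_k^*).
\]
Here $j_k^*$ is the largest $j$ such that either step $k$ has level $j$, or it lies in a factor $\sF_i$ with $i\leq2j/3$ of the padding of a step of level $j$. The PDEs will be given time of order $(1+a_k)/\lambda$ to relax around step $k$. Put
\[
b_k=\sqrt\mu\,\eta_k2^{-a_k},\qquad E(\sV)=\sum_{k\in\sV}b_k^2.
\]
A \emph{copy} of $\sD_i(\varphi)$ means an occurrence in $\sF_N$ produced by \eqref{eq:cheb} and \eqref{eq:pad}.

\begin{lemma}\label{L:count}
\begin{enumerate}
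\item[(a)] $\sD_i(\varphi)$ has at most $2^{i-\ell}$ steps of each level $\ell<i$, and no other steps.
\item[(b)] $\sum_{k\in\sF_N}(1+a_k)\lesssim2^N$.
\item[(c)] Every copy of $\sD_i(\varphi)$ has $E\lesssim\tau_i^22^{-\langle i\rangle}$.
\item[(d)] Every factor $\sF_i$ of the padding of a step of level $j$ has $E\lesssim\tau_i^24^{i-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) by induction on $i$. The unpadded word contributes $2^{i-\ell}/2$ steps of level $\ell$. Each value of $j-m_j\geq13$ occurs for at most $50$ indices $j$. So the padding contributes at most
\[
\sum_{j<i}2^{i-j}\sum_{n=1}^{m_j}(j-n)2^{n-\ell}\leq2^{i-\ell}\cdot50\sum_{s\geq13}\sum_{r\geq s}r2^{-r}=\frac{3000}{8192}\,2^{i-\ell}<\frac{2^{i-\ell}}2.
\]

The factors with $i\leq2j/3$ in the padding of a step of level $j$ contain $\lesssim j2^{2j/3}$ steps. By (a), the sum in (b) is therefore $\lesssim\sum_j2^{N-j}(1+j+j^22^{2j/3})\lesssim2^N$.

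A step of level $\ell$ has $\eta_k\leq4^{\ell+1}$ and $4^{-a_k}\leq16^{-\ell}+4^{-N}$. Hence a copy of $\sD_i(\varphi)$ satisfies
\begin{equation}\label{eq:E}
E\lesssim\mu\sum_{\ell<i}2^{i-\ell}(1+16^\ell4^{-N})\lesssim\tau_i^2(2^{-i}+4^{i-N}).
\end{equation}
This implies (c). If $i>2j/3$, it also implies (d), because $2^{-i}\leq4^{i-j}$ and $j\leq N$. If $i\leq2j/3$, then $a_k\geq j$ throughout the factor, so $E\lesssim\mu16^i4^{-j}=\tau_i^24^{i-j}$.
\end{proof}

\subsection{An energy estimate}\label{SS:energy}

Consider the scalar iteration $\theta_{k+1}-\theta_k=-\eta_k(\mu\theta_k+2^{-a_k}\xi_k)$ along $\sF_N$, with arbitrary errors $\xi_k$. In the variables $y_k=\sqrt\mu\,\theta_k$ and $\zeta_k=2^{-a_k}(\theta_{k+1}-\theta_k)$, it reads
\begin{equation}\label{eq:io}
y_{k+1}=(1-\eta_k\mu)y_k-b_k\xi_k,\qquad\zeta_k=-b_ky_k-\eta_k4^{-a_k}\xi_k.
\end{equation}
Note that $\eta_k4^{-a_k}\leq4$, since $a_k$ is at least the level of step $k$. We write $y_{\rm in}$ and $y_{\rm out}$ for the values before and after a word, and use $\ell^2$ norms for $\xi$ and $\zeta$ on that word.

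\begin{lemma}\label{L:energy}
There is an absolute constant $K\geq2$ such that, for all $N\geq1$ and $\mu\in(0,1]$, the word $\sF_N$ satisfies
\[
y_{\rm out}^2+K^{-1}\norm\zeta^2\leq\big(1-K^{-1}\min(1,4^N\mu)\big)y_{\rm in}^2+K\norm\xi^2.
\]
\end{lemma}
\begin{proof}
On a subword $\sV$, equation \eqref{eq:io} defines a linear map $(y_{\rm in},\xi)\mapsto(y_{\rm out},\zeta)$. Its block $y_{\rm in}\mapsto y_{\rm out}$ is $p(\sV)$. Let $\cI$, $\cO$ and $\cG$ be the norms of the blocks $\xi\mapsto y_{\rm out}$, $y_{\rm in}\mapsto\zeta$ and $\xi\mapsto\zeta$. Composition gives
\begin{equation}\label{eq:comp}
\begin{gathered}
\cI(\sV\sW)^2=p(\sW)^2\cI(\sV)^2+\cI(\sW)^2,\qquad\cO(\sV\sW)^2=\cO(\sV)^2+p(\sV)^2\cO(\sW)^2,\\
\cG(\sV\sW)\leq\cG(\sV)+\cG(\sW)+\cI(\sV)\cO(\sW).
\end{gathered}
\end{equation}
If $\Pi\geq1$ bounds $|p|$ on all subwords of $\sV$, then solving \eqref{eq:io} gives
\begin{equation}\label{eq:crude}
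\cI(\sV),\ \cO(\sV)\leq\Pi\sqrt{E(\sV)},\qquad\cG(\sV)\leq4+\Pi E(\sV).
\end{equation}

We will use the following criterion. Suppose that, for some $\delta\in(0,1]$ and $K_0\geq1$,
\begin{equation}\label{eq:crit}
|p|\leq1-\delta,\qquad\cI^2,\ \cO^2\leq K_0\delta,\qquad\cG\leq K_0.
\end{equation}
Convexity gives $y_{\rm out}^2\leq(1-\delta)y_{\rm in}^2+K_0\norm\xi^2$. Also $\norm\zeta^2\leq2K_0\delta y_{\rm in}^2+2K_0^2\norm\xi^2$. Therefore
\begin{equation}\label{eq:diss}
y_{\rm out}^2+(4K_0)^{-1}\norm\zeta^2\leq(1-\delta/2)y_{\rm in}^2+2K_0\norm\xi^2.
\end{equation}

If $\tau_i\leq8$, then Lemma \ref{L:count}(a) gives $\sum_{k\in\sF_i}\eta_k\mu\leq4\tau_i^2\lesssim1$. Together with \eqref{eq:dom}, this shows that
\begin{equation}\label{eq:low}
\text{any concatenation of words $\sF_i$ with $\tau_i\leq8$ admits $\Pi\lesssim1$.}
\end{equation}
Indeed, a subword cuts at most two of the factors, and the others have $p\in[0,1]$.

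If $\tau_N<4$, then \eqref{eq:dom}, \eqref{eq:crude}, \eqref{eq:low} and Lemmas \ref{L:cheb}(b) and \ref{L:count}(c) give \eqref{eq:crit} for $\sF_N$, with $\delta=\min(1,\tau_N^2)/10$ and an absolute $K_0$. This proves the lemma in that case.

Now let $\tau_N\geq4$. Let $s$ be the first index with $\tau_s\geq4$, so that $2\leq s\leq N$ and $\tau_s<8$. Let $s^*$ be the first $j\leq N$ with $m_j\geq s$, or $s^*=N$ if there is none. We verify \eqref{eq:crit}, with $\delta=1/2$ and an absolute $K_0$, for two types of subwords.

\emph{Type 1: a copy of $\sD_i(\varphi)$ with $s\leq i\leq s^*$.} Lemma \ref{L:cheb}(a) and \eqref{eq:dom} give $|p|\leq3/16$. All padding factors in this word have index less than $s$. By \eqref{eq:low} and Lemma \ref{L:cheb}(c), we may take $\Pi\lesssim\tau_i^{10}$. The inequality $m_{i-1}<s$ gives $i-s\leq14+\langle i\rangle/25$, so $\tau_i\lesssim2^{\langle i\rangle/25}$. By Lemma \ref{L:count}(c),
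\[
\Pi^2E\lesssim\tau_i^{22}2^{-\langle i\rangle}\lesssim1.
\]
Now \eqref{eq:crude} gives \eqref{eq:crit}.

\emph{Type 2: a step of level $j$ with $m_j\geq s$, together with its padding factors of index at most $s$.} Write this word as $\sV_-[\eta]\sV_+$, and put $\vartheta=2^{s-j}\leq2^{-13}$. By \eqref{eq:crude}, \eqref{eq:low} and Lemmas \ref{L:count}(d) and \ref{L:cheb}(b), each factor $\sF_i$ of $\sV_\pm$ satisfies
\[
\cI^2,\ \cO^2\lesssim\tau_i^24^{i-j}\lesssim\vartheta^2\big(1-p(\sF_i)^2\big).
\]
These bounds telescope in \eqref{eq:comp}, giving $\cI(\sV_\pm),\cO(\sV_\pm)\lesssim\vartheta$. Next, $E(\sV_\pm)\lesssim\sum_{i\leq s}(j-i)4^{i-j}\lesssim1$, so $\cG(\sV_\pm)\lesssim1$. Each of $\sV_\pm$ has $j-s$ factors $\sF_s$, and $p(\sF_s)\leq1/16$, so $0\leq p(\sV_\pm)\leq\vartheta^4$.

The middle step has $|p|\leq4\tau_j^2\leq256\vartheta^{-2}$, $\cI=\cO\leq4\tau_j\leq32\vartheta^{-1}$ and $\cG\leq4$. By \eqref{eq:comp}, the word $\sV_-[\eta]$ has
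\[
|p|\leq256\vartheta^2,\qquad\cI\lesssim\vartheta^{-1},\qquad\cO\lesssim\vartheta,\qquad\cG\lesssim1.
\]
Applying \eqref{eq:comp} again shows that $\sV_-[\eta]\sV_+$ has $|p|\leq256\vartheta^6\leq1/2$ and $\cI,\cO,\cG\lesssim1$.

Finally, every copy of $\sD_i(\varphi)$ with $s\leq i\leq N$ is a concatenation of words of these two types. For $i\leq s^*$ it is itself of type 1. For $i>s^*$, \eqref{eq:cheb} and \eqref{eq:pad} split it into two words $\sD_{i-1}$, one word of type 2, and factors $\sF_n$ with $s<n\leq m_{i-1}$, so induction applies. Adding \eqref{eq:diss} over the pieces of $\sF_N$ gives \eqref{eq:diss} for $\sF_N$ with $\delta=1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{T:upper}}

\begin{proof}
Let $K$ be as in Lemma \ref{L:energy}. Define $c_0$, $\sigma$ and the integer $N\geq1$ by
\[
c_0=\frac1{6K},\qquad\sigma=\frac{c_0}{4(L+\nu)},\qquad4^{N-1}\leq\frac{L+\nu}{q+\nu}<4^N.
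\]
Then $4^N\sigma(q+\nu)\leq c_0$, and the spectrum of $\sigma H$ lies in $[\sigma q,1]$. Repeat the steps $\eta_k$ and accuracies $a_k$ of $\sF_N$ periodically. Apply kicks of masses $M_k=\sigma\eta_k$ at the times
\[
t_1=1/\lambda,\qquad t_{k+1}-t_k=2(1+a_k+a_{k+1})/\lambda.
\]
By Lemma \ref{L:count}(b), the period $T$ satisfies $2\leq\lambda T\lesssim2^N$. No kick occurs at a multiple of $T$.

With $r_k$ from Lemma \ref{L:kick}, put $\xi_k=2^{a_k}\sigma r_k$ and $\zeta_k=2^{-a_k}\Delta_k$. We have $\sigma\nu4^{a_k}\leq c_0$ and $\psi(t)\leq2e^{-\lambda t/2}$. Moreover, $\lambda(t_k-t_l)/2\geq k-l+a_k+a_l$ for $l<k$. Lemma \ref{L:kick} thus gives
\begin{equation}\label{eq:feedback}
|\xi_k|\leq c_0\sum_{l\leq k}e^{-(k-l)}|\zeta_l|+Ce^{-k}\norm{z(0)}.
\end{equation}

Set $\delta=4^N\sigma q/K\leq1/2$ and $V_n=\sigma\,\theta(nT)^\top H\theta(nT)$. Give each step of the $n$th period the weight $w_k=(1-\delta)^{-n/2}$. Let $\norm\xi_P^2=\sum w_k^2|\xi_k|^2$, summed over the first $P$ periods, and similarly for $\zeta$. Apply Lemma \ref{L:energy} to each coordinate in an orthonormal eigenbasis of $H$. Multiplying the inequality for period $n$ by $(1-\delta)^{-n}$ and summing, we obtain
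\[
(1-\delta)^{-P}V_P+K^{-1}\norm\zeta_P^2\leq V_0+K\norm\xi_P^2.
\]
Since $w_k\leq2^{k/2}$ and $w_k/w_l\leq2^{(k-l)/2}$ for $l\leq k$, Young's convolution inequality and \eqref{eq:feedback} give
\[
\norm\xi_P\leq3c_0\norm\zeta_P+C\norm{z(0)}.
\]
As $18Kc_0^2=1/(2K)$, it follows that for every $P$,
\[
(1-\delta)^{-P}V_P+(2K)^{-1}\norm\zeta_P^2\leq C\norm{z(0)}^2.
\]

This bounds the design at the end of each period and all its increments within the period. Hence $|\theta(t)|\leq Ce^{-\rho t}\norm{z(0)}$ with
\[
\rho=\frac\delta{2T}\gtrsim\lambda2^N\sigma q\gtrsim\frac{\lambda q}{\sqrt{(q+\nu)(L+\nu)}}.
\]
Since $\rho\leq\lambda/8$, Duhamel's formula gives the same decay for $u$ and $\hat u$. Lemma \ref{L:smooth} with $\rho'=\rho/2$ proves the first claim.

For the second claim, we have $H=qI$ and $\Gamma=0$. Fix $0<\rho<\lambda/2$, and apply kicks of mass $1/q$ at the times $t_k=(k-\frac12)T$. Lemma \ref{L:kick} gives $\theta_{k+1}=-r_k/q$. Since $|\Delta_l|\leq|\theta_l|+|\theta_{l+1}|$, the numbers $x_k=e^{\rho kT}|\theta_k|$ satisfy
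\[
x_{k+1}\leq\Big(2\sum_{n\geq1}\psi(nT)e^{\rho(n+1)T}\Big)\max_{l\leq k}x_l+C\norm{z(0)}.
\]
The factor in parentheses is at most $2\sum_{n\geq1}(1+\lambda nT)e^{-(\lambda-2\rho)nT}$, which is below $1/2$ for large $T$. For such $T$ we get $\sup_kx_k\leq C\norm{z(0)}$. Duhamel's formula and Lemma \ref{L:smooth} then show that every exponent below $\rho$ is achieved. Since $\rho<\lambda/2$ was arbitrary, the theorem is proved.
\end{proof}

\end{document}
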